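# Measure Based Regularization and the Sample Exponent of Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Measure based regularization presupposes the marginal distribution $P$. We ask how many points are needed to acquire it in high dimension. Let $P$ be any distribution on the ball of radius $\sqrt d$ in $\mathbb R^d$, and let $N$ be the number of eigenvalues of the regularizer $\int\|\nabla f\|^2dP$ below $\varepsilon d$. For fixed $t,\varepsilon,\delta>0$ and large $d$, we show that $Ne^{\delta d}$ points suffice to estimate $P$ convolved with Gaussian noise of variance $t$, with exponentially small error in total variation. No smoothness, convexity or low dimensional structure is assumed. As many labeled noisy points suffice to approach the Bayes risk. Below the capacity of the noise channel, the exponent is minimax optimal for both tasks, and for the second it remains so when $P$ is known. The estimator is not computationally efficient.

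## 1 Introduction

Semi-supervised methods use the distribution $P$ of the inputs to decide which functions are simple. Bousquet, Chapelle and Hein [6] expressed this through the regularizer

$$\Omega_P(f)=\int\|\nabla f\|^2\,dP, \tag{1}$$

which is small when $f$ varies only where data are scarce. Their theory takes $P$ as known. Their implementation, built on a Parzen estimate, worked in the plane but not on real data, and they asked for finite sample approximations of the ideal method.

The usual approximations have a cost exponential in the dimension $d$. Guarantees for graph Laplacians on $m$ points have rates such as $m^{-2/(d+4)}$ (see [11]). A Parzen window needs about $(1+1/t)^{d/2}$ points to reproduce even a standard Gaussian convolved with noise of variance $t$ [13, 14]. Sometimes no method does better: Baliga [2] exhibits smooth subgaussian densities, with exponentially many bumps, that require $e^{cd}$ points. Known ways around this assume structure, such as regularity in a kernel space [7], strong log-concavity [5], or uniform bounds on the curvature and on all posterior covariances [2].

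Our aim is to show that, for noisy data, exponentially many clusters are the only obstruction, and that (1) counts them.

> *On the exponential scale, a noisy distribution can be learned from as many points as its regularizer has small eigenvalues.*

More precisely, let $N_P(\lambda)$ be the number of eigenvalues of (1) below $\lambda$. Fix $t,\varepsilon,\delta>0$ and let $d$ be large. For every $P$ on the ball of radius $\sqrt d$,

$$m\ \ge\ e^{\delta d}\,N_P(\varepsilon d) \tag{2}$$

points, observed with Gaussian noise of variance $t$ per coordinate, determine their own distribution up to total variation $e^{-cd}$. The estimator does not need to know $N_P$. The same holds jointly with an arbitrary binary label. Over the class where $N_P(\varepsilon d)\le e^{\Sigma d}$, with $0<\Sigma<\frac12\log(1+1/t)$, the minimax sample size is $e^{(\Sigma+o(1))d}$.

The closest earlier result we know is due to Koehler, Lee and Vuong [15]. They show that a Langevin diffusion started from data mixes once the number of points is about the number of small eigenvalues. Their method needs an accurate estimate of $\nabla\log p$, whereas here nothing is given but the points. Higher order Cheeger inequalities [17] also relate small eigenvalues to clusters, and Eldan [12] decomposes arbitrary measures into simple pieces at a controlled cost in entropy. What we need beyond these is that each piece has a short description, while the number of pieces is governed by the spectrum.

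In section 2 we define the count and follow it through Gaussian noise. In section 3 we replace an arbitrary noisy density by one with bounded curvature. Section 4 uses this to split $P$ into clusters, each close to a Lipschitz image of a Gaussian. Section 5 proves (2) and the lower bound. Section 6 applies the result to mixtures of log-Sobolev distributions and to learning with few labels.

## 2 Measure based counting of clusters

Throughout, $Z$ and $\xi$ are standard Gaussian vectors. For a finite measure $Q$, we write $Q_s$ for its convolution with $\mathcal N(0,sI)$, and we identify measures with their densities when these exist. We put $H_sg(x)=\mathbb E\,g(x+\sqrt sZ)$ and write $\|\cdot\|_Q$ for the norm of $L_2(Q)$.

Since $P$ may be singular, we define the count variationally. Let $N_P(\lambda)$ be the least $N$, possibly infinite, for which there are $\varphi_1,\dots,\varphi_N\in L_2(P)$ with

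$$\Omega_P(f)\ge\lambda\|f\|_P^2\quad\text{for all smooth } f\in L_2(P)\text{ orthogonal to }\varphi_1,\dots,\varphi_N. \tag{3}$$

If $P$ has a smooth positive density, $\Omega_P$ is a closed form on the Sobolev space of $P$. By the min-max principle, $N_P(\lambda)$ is then the rank of its spectral projection on $[0,\lambda)$.

A measure with $N$ atoms and no other mass has $N_P(\lambda)\le N$. The standard Gaussian has $N_P(\lambda)\le\binom{d+k}{k}$ with $k=\lfloor\lambda\rfloor$. Such binomial factors are negligible for us, because

$$\binom{d+k}{k}\le e^{\omega(b)d}\quad\text{for }k\le bd,\qquad \omega(b)=\log(1+b)+b\log(1+1/b), \tag{4}$$

and $\omega(b)\to0$ as $b\to0$.

To see the effect of noise we use the regularizer of infinite order proposed at the end of [6], with the full tensor of derivatives $\nabla^j$ in place of powers of the Laplacian. Let $g\in L_2(P_s)$. Then $f=H_sg$ is smooth, and we set

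$$n_j=\frac{s^j}{j!}\int\|\nabla^jf\|^2\,dP .$$

For fixed $x$, the Hermite component of degree $j$ of $g(x+\sqrt sZ)$ has squared norm $\frac{s^j}{j!}\|\nabla^jf(x)\|^2$. Integrating in $x$ gives

$$\|g\|_{P_s}^2=\sum_{j\ge0}n_j,\qquad \|H_{s/2}g\|_{P_{s/2}}^2=\sum_{j\ge0}2^{-j}n_j,\qquad \Omega_{P_s}(g)=\frac1s\sum_{j\ge0}j\,n_j, \tag{5}$$

the last for $g$ in the Sobolev space of $P_s$.

**Proposition 2.1** *Suppose $N_P(\lambda)\le N$, and let $k$ be an integer with $1\le k\le s\lambda/4$. There is a subspace $E\subset L_2(P_s)$ of dimension at most $N\binom{d+k}{k}$ such that*

$$\|H_{s/2}g\|^2_{P_{s/2}}\le2^{1-k}\|g\|^2_{P_s}\quad\text{for all }g\perp E .$$

*Moreover $N_{P_s}\big((k-1)/s\big)\le N\binom{d+k}{k}$.*

**Proof:** By (5), the functionals $g\mapsto\int\varphi_i\,\partial^aH_sg\,dP$ are continuous on $L_2(P_s)$. Let $E$ be spanned by their representers, for $i\le N$ and multi-indices $|a|<k$.

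If $g\perp E$ and $j<k$, then (3) applies to every entry of $\nabla^jf$, so $n_{j+1}\ge\frac{s\lambda}{j+1}n_j\ge4n_j$. Hence $n_j\le4^{j-k}\|g\|^2_{P_s}$ for $j<k$. In $\sum2^{-j}n_j$, the ranges $j<k$ and $j\ge k$ therefore contribute at most $2^{-k}\|g\|^2_{P_s}$ each.

Also $\sum_{j<k}(k-j)n_j\le\frac49\|g\|^2_{P_s}$, so $\Omega_{P_s}(g)\ge\frac{k-1}{s}\|g\|^2_{P_s}$ for Sobolev functions $g\perp E$. The spectral subspace below $(k-1)/s$ thus meets $E^\perp$ only in $0$. □

## 3 Density based change of potential

We will generate clusters by running a diffusion, and we need its drift to be Lipschitz. Noise gives only half of this. For any probability measure $\mu$, the potential $V_u=-\log\mu_u$ satisfies $\nabla^2V_u\preceq I/u$, but it can have sharp ridges where components meet. We remove the ridges by the sup-convolution of Lasry and Lions [16]. The point of this section is that, at a well chosen noise level, the result loses almost no Fisher information when it is smoothed back into agreement with the data.

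Write

$$J(\rho)=\int\|\nabla\log\rho\|^2d\rho,\qquad I(\rho|\pi)=\int\Big\|\nabla\log\frac\rho\pi\Big\|^2d\rho,\qquad \mathrm{KL}(\rho|\pi)=\int\log\frac\rho\pi\,d\rho .$$

Recall that $J(\rho_s)\le\min\{J(\rho),d/s\}$, and that convolution decreases $\mathrm{KL}$. We also use de Bruijn's identity in the following form. If $\pi$ and $Q$ are probability measures with $\pi\le e^aQ_u$, then

$$\int_0^\infty I(\pi_s|Q_{u+s})\,ds\le2a. \tag{6}$$

Indeed, with $p=Q_{u+s}$, $f=\pi_s/p$ and $\Theta(f)=f\log f-f+1\ge0$, one has $(\partial_s-\frac12\Delta)[p\,\Theta(f)]=-\frac12p\|\nabla f\|^2/f$. Integrate over a bounded time interval against a cutoff $\chi(x/R)$. Since $\Theta(f)$ is bounded, the term containing $\Delta\chi$ vanishes as $R\to\infty$, and $\int p\,\Theta(f)\le a$ gives (6).

**Proposition 3.1** *Let $\tau,\beta\in(0,1]$, and let $\theta\in(0,\frac12]$ be small enough in terms of $\tau$ and $\beta$ only. Let $\mu\le e^{\theta d}P$ be probability measures on $\mathbb R^d$. There are $\tau\le u<u+s\le2\tau$ and a probability density $\pi\propto e^{-U}$, with $U$ smooth, such that*

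$$\|\nabla^2U\|_{\rm op}\le\frac1{\theta\tau},\qquad \pi\le e^{\theta d}\mu_u,\qquad J(\pi)\le\frac{4d}\tau,$$

$$J(\pi)-J(\pi_s)+I(\pi_s|P_{u+s})\le\beta d. \tag{7}$$

**Proof:** Put $\eta=\theta\tau$ and $b=1-\theta$. For $u\in[\tau,2\tau]$ define

$$U_u(x)=\max_z\Big\{V_u(z)-\frac{\|x-z\|^2}{2\eta}\Big\}.$$

The expression is strongly concave in $z$. The maximizer is therefore a smooth function of $x$, and $z-x=\eta\nabla V_u(z)=\eta\nabla U_u(x)$. Differentiating gives $\nabla^2U_u(x)=B(I-\eta B)^{-1}$, where $B=\nabla^2V_u(z)\preceq I/(2\eta)$. Hence $\|\nabla^2U_u\|_{\rm op}\le1/\eta$.

Next,

$$\frac{b\eta}2\|\nabla U_u\|^2\ \le\ U_u-V_u\ \le\ \frac\eta{2b}\|\nabla V_u\|^2. \tag{8}$$

For the upper bound, insert $V_u(z)\le V_u(x)+\langle\nabla V_u(x),z-x\rangle+\|z-x\|^2/(2\tau)$ in the maximum. For the lower bound, use the same inequality with $x$ and $z$ exchanged, at the maximizer.

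Let $\Phi(u)=-\log\int e^{-U_u}\ge0$. The Gibbs variational formula reads

$$\Phi(u)=\min_\rho\Big\{\mathrm{KL}(\rho|\mu_u)+\int(U_u-V_u)\,d\rho\Big\}, \tag{9}$$

with minimizer $\pi\propto e^{-U_u}$. Taking $\rho=\mu_u$ gives $\Phi(u)\le\theta d$, and hence $\pi\le e^{\theta d}\mu_u\le e^{2\theta d}P_u$. Taking $\rho=\pi$ gives

$$\Phi(u)\ge\mathrm{KL}(\pi|\mu_u)+\frac{b\eta}2J(\pi), \tag{10}$$

so $J(\pi)\le4d/\tau$.

It remains to choose $u$ and $s$. Let $n=\lceil4/(\beta\tau)\rceil$ and $h=\tau/n$. By (6), for each $u\le2\tau-h$ there is $s=s(u)\in(0,h]$ with

$$I(\pi_s|\mu_{u+s})+I(\pi_s|P_{u+s})\le6\theta d/h. \tag{11}$$

Use $\pi_s$ as a competitor in (9) at level $u+s$. By (8), (11) and the triangle inequality in $L_2(\pi_s)$,

$$\Phi(u+s)\le\mathrm{KL}(\pi|\mu_u)+\frac\eta{2b}\Big(\sqrt{J(\pi_s)}+\sqrt{6\theta d/h}\Big)^2 .$$

Subtract this from (10). Since $J(\pi_s)\le J(\pi)\le4d/\tau$, we get

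$$J(\pi)-J(\pi_s)\le\frac2\eta\big(\Phi(u)-\Phi(u+s)\big)+e(\theta)\,d,$$

where $e(\theta)$ depends only on $\theta,\tau,h$ and tends to $0$ with $\theta$.

Start at $u_0=\tau$ and put $u_{i+1}=u_i+s(u_i)$ for $i<n$. The $n$ terms $\frac2\eta(\Phi(u_i)-\Phi(u_{i+1}))$ add up to at most $2d/\tau$, so one of them is at most $\beta d/2$. At that level (7) holds, provided $e(\theta)+6\theta/h\le\beta/2$. □

## 4 Link with the cluster assumption

The cluster assumption asks that points joined through regions of high density share their label. We use a quantitative notion of such a region. Write $A^r=\{x:\operatorname{dist}(x,A)<r\}$, and let $L$ be a positive integer. A probability measure $Q$ is an *$(L,r)$-cluster* if there is an $L$-Lipschitz map $G:\mathbb R^{Ld}\to\mathbb R^d$ with

$$Q(A)\le2\,\mathbb P\big(G(\xi)\in A^r\big)\quad\text{for all Borel sets }A. \tag{12}$$

By Gaussian concentration, two sets that both have substantial mass under $Q$ are at distance at most $2r+O(L)$. A wider gap cannot split such a measure into two large parts.

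**Theorem 4.1** *For all $\varepsilon,\delta\in(0,1]$ there are $L$, $\theta>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $P$ be a probability measure on $\mathbb R^d$ with $N_P(\varepsilon d)\le N<\infty$, and put $K_0=\lceil Ne^{\delta d}\rceil$. Then*

$$P=\frac1{K_0}\sum_{j=1}^KP^{(j)}+R,\qquad K\le K_0,$$

*where the $P^{(j)}$ are $(L,\delta\sqrt d)$-clusters supported in the ball of radius $\sqrt d$, and $R$ is a nonnegative measure of mass at most $P(\|x\|>\sqrt d)+e^{-\theta d}$.*

We remove the clusters one at a time, by means of the next statement.

**Proposition 4.2** *For all $\varepsilon,\delta\in(0,1]$ there are $L$, $\theta\in(0,\delta/20]$ and $d_0$ with the following property. Let $d\ge d_0$ and $N_P(\varepsilon d)\le N$. Let $\mu\le e^{\theta d}P$ be a probability measure on the ball of radius $\sqrt d$. Then there is an $(L,\delta\sqrt d)$-cluster $Q\le Ne^{\delta d/2}\mu$.*

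**Proof:** Choose $\tau$ with $20\sqrt\tau\le\delta$ and $\omega(\tau)\le\delta/4$, and put $\beta=\varepsilon/320$. Take $\theta\le\delta/20$ and $u,s,\pi$ as in Proposition 3.1. Write $v=u+s$ and $\kappa=1/(\theta\tau)$.

*Returning to $\mu$.* Suppose $W$ has law $\pi_s$. Given $W$, draw $X'$ from the posterior of $X\sim\mu$ given $X+\sqrt vZ=W$. Since $\pi_s\le e^{\theta d}\mu_v$, the law of $(X',W)$ is at most $e^{\theta d}$ times that of $(X,X+\sqrt vZ)$. Jensen's inequality and $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$ give

$$\mathbb E\|X'-W\|^2\le4v\big(\theta d+\tfrac d2\log2\big)\le8\tau d. \tag{13}$$

In particular $\int\|x\|^2d\pi\le\mathbb E\|W\|^2\le18d$.

*The diffusion.* Consider $dX_a=-\nabla U(X_a)\,da+\sqrt2\,dB_a$ with $X_0\sim\pi$. Let $\rho^{x,a}$ be the law of $X_a$ given $X_0=x$. Since $\nabla^2U\succeq-\kappa I$, entropy dissipation and the logarithmic Harnack inequality [1, chapter 5] give

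$$\int_1^\infty I(\rho^{x,a}|\pi)\,da\le\mathrm{KL}(\rho^{x,1}|\pi)\le(\kappa+1)\int\|x-z\|^2d\pi(z).$$

The right side has mean at most $36(\kappa+1)d$ under $\pi$. So for every $T_0>1$ there is $T\in[1,T_0]$ with

$$F:=\mathbb E\,I(\rho^{X_0,T}|\pi)\le\frac{36(\kappa+1)d}{T_0-1}.$$

The triangle inequality gives $\mathbb EJ(\rho^{X_0,T})\le(\sqrt{J(\pi)}+\sqrt F)^2$. We fix $T_0$, depending only on $\kappa,\tau,\beta$, so that this is at most $J(\pi)+\beta d$.

Now let $W=X_T+\sqrt sZ$, which has law $\pi_s$, and draw $X'$ from $W$ as above. Let $\nu^x$ be the law of $W$ given $X_0=x$. We have $\nabla\log\nu^{X_0}(W)=-\mathbb E[Z|X_0,W]/\sqrt s$, whose conditional mean given $W$ is $\nabla\log\pi_s(W)$. By orthogonality and (7),

$$\mathbb E\,I(\nu^{X_0}|P_v)=\mathbb EJ(\nu^{X_0})-J(\pi_s)+I(\pi_s|P_v)\le2\beta d=\frac{\varepsilon d}{160}. \tag{14}$$

*The diffusion has spread out.* Apply Proposition 2.1 at noise level $v$ with $k=\lfloor v\varepsilon d/4\rfloor\le\tau d$. For large $d$, the spectral projection $\Pi$ of $\Omega_{P_v}$ on $[0,\varepsilon d/8)$ has rank $N'\le Ne^{\delta d/4}$. Let $D$ be the sum of the squares of an orthonormal basis of its range, so that $\int D\,dP_v=N'$.

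The function $\psi=(\nu^x/P_v)^{1/2}$ has unit norm in $L_2(P_v)$. Hence $|\Pi\psi|\le\sqrt D$, and $|\psi-\Pi\psi|\ge\psi/2$ wherever $\psi^2>4D$. Since $\Omega_{P_v}(\psi)=\frac14I(\nu^x|P_v)$,

$$\nu^x(\psi^2>4D)\le4\|\psi-\Pi\psi\|_{P_v}^2\le\frac8{\varepsilon d}\,I(\nu^x|P_v).$$

Each of the three inequalities

$$\frac{\nu^{X_0}(W)}{P_v(W)}\le4D(W),\qquad D(W)\le20N'e^{2\theta d},\qquad \frac{P_v(W)}{\mu_v(W)}\le20e^{\theta d}$$

therefore fails with probability at most $1/20$. For the first this follows from (14). For the other two it is Markov's inequality, with $\pi_s\le e^{\theta d}\mu_v\le e^{2\theta d}P_v$. Together they give

$$\nu^{X_0}(W)\le M\mu_v(W),\qquad M=1600\,N'e^{3\theta d}. \tag{15}$$

*The Lipschitz map.* Let $G_x(\xi)$ be the endpoint of the Euler scheme with $n$ steps on $[0,T]$, started at $x$ and driven by the normalized increments $\xi\in\mathbb R^{nd}$ of $B$. Each step expands distances by at most $1+\kappa T/n$, so $G_x$ is $\sqrt{2T}e^{\kappa T}$-Lipschitz. Stationarity bounds the displacement of the diffusion within one step, and summing the one-step errors gives

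$$\big(\mathbb E\|X_T-G_{X_0}(\xi)\|^2\big)^{1/2}\le\kappa Te^{\kappa T}\Big(\frac Tn\sqrt{J(\pi)}+\sqrt{\frac{2Td}n}\Big).$$

Fix $n$, depending only on $\kappa,T_0,\tau$, so that this is at most $\sqrt{\tau d}$. With (13) and $s\le\tau$ we obtain $\mathbb E\|X'-G_{X_0}(\xi)\|\le5\sqrt{\tau d}$. Thus, with probability at least $3/4$,

$$\|X'-G_{X_0}(\xi)\|<\delta\sqrt d. \tag{16}$$

*The cluster.* Let $\mathcal E$ be the event that (15) and (16) both hold. It has probability at least $3/5$, so $\mathbb P(\mathcal E|X_0=x)\ge1/2$ for some $x$. Let $Q$ be the law of $X'$ given $X_0=x$ and $\mathcal E$.

By (16), $Q$ satisfies (12) with $G=G_x$ and any integer $L\ge\max\{n,\sqrt{2T_0}e^{\kappa T_0}\}$, after adding unused coordinates. The posterior kernel maps $\mu_v$ to $\mu$, so (15) gives $Q\le2M\mu$. For large $d$ we have $2M\le Ne^{\delta d/2}$. □

**Proof of Theorem 4.1:** Let $R_0$ be the restriction of $P$ to the ball. While $R_j$ has mass at least $e^{-\theta d}$, apply Proposition 4.2 to its normalization. This gives a cluster $P^{(j+1)}\le Ne^{(\delta/2+\theta)d}R_j\le K_0R_j$, and we put $R_{j+1}=R_j-P^{(j+1)}/K_0\ge0$. Each step removes mass $1/K_0$, so the process stops after at most $K_0$ steps. □

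## 5 Finite sample approximation

Let $X\sim P$, and let $Y\in\{-1,1\}$ be a label with an arbitrary joint law with $X$. We observe $m$ independent copies of $(X+\sqrt tZ,\,Y)$, where $Z$ is independent of $(X,Y)$. Let $q$ be their common density on $\mathbb R^d\times\{-1,1\}$. Unlabeled data correspond to a constant $Y$.

**Theorem 5.1** *For all $t,\varepsilon,\delta>0$ there are $c>0$ and $d_0$ such that, for $d\ge d_0$, one estimator $\hat q$ satisfies*

$$\mathbb E\|\hat q-q\|_1\le12\,P(\|x\|>\sqrt d)+e^{-cd}$$

*for every law of $(X,Y)$ and every $m\ge e^{\delta d}N_P(\varepsilon d)$. The expected excess of the plug-in classifier over the Bayes risk for noisy inputs obeys the same bound.*

Rescaling replaces $\sqrt d$ by any fixed multiple of it. One may also apply the theorem to $P_s$ with noise $t-s$, for any fixed $s<t$. Structure that is erased by part of the noise then need not be counted.

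**Proof:** We may assume $\varepsilon,\delta\le1$. Put $N=\lfloor me^{-\delta d}\rfloor$, and let $\mathcal P$ be the set of all $P$ with $N_P(\varepsilon d)\le N$. We build a finite net for the possible densities $q$.

Apply Theorem 4.1 with a parameter $\delta_1\le\delta/4$, and put

$$r=\delta_1\sqrt d,\qquad \zeta=e^{-r^2/(8L^2)},\qquad M=\zeta^{-3}e^{50r^2/t},\qquad k=\big\lceil1+\log_2(M/\zeta^2)\big\rceil .$$

Whatever the value of $L\ge1$, we have $k\le2+(1+75/t)\,\delta_1^2d$. By (4) we can therefore fix $\delta_1$ so that, for large $d$,

$$k\le t\varepsilon d/4,\qquad \binom{d+k}{k}\le e^{\delta d/4}.$$

Fix one decomposition for each $P\in\mathcal P$, and let $\varrho$ denote the mass of its remainder.

*There are few types.* A map $G$ occurring in a decomposition has $\mathbb E\|\nabla G\|_{\rm HS}^2\le L^2d$ and $\mathbb P(\|G\|<2\sqrt d)\ge1/2$. By the Gaussian Poincaré inequality, its $L_2$ norm is at most $5L\sqrt d$. Truncating its Hermite expansion at degree $\lceil16L^2/\delta_1^2\rceil$ changes it by at most $r/4$ in $L_2$. The truncations lie in a ball of a space whose dimension is polynomial in $d$. So these maps can be divided into at most $\exp(d^C)$ cells of $L_2$ diameter at most $r$, with $C$ independent of $d$.

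Call the list of cells of its $K$ maps the *type* of $P$. There are at most $\exp(2K_0d^C)$ types. Choose a representative $P'\in\mathcal P$ of each.

*Measures of the same type are close.* Let $Q,Q'$ be $(L,r)$-clusters whose maps $G,G'$ lie in one cell, and suppose $Q(A)>2\zeta$. Then $\mathbb P(G\in A^r)>\zeta$. The product of the Gaussian measures of two sets at distance $a$ is at most $e^{-a^2/4}$. With $a=r/L$, this gives $\mathbb P(G\notin A^{2r})\le\zeta$.

The function $\|G-G'\|$ is $2L$-Lipschitz with mean at most $r$, so $\mathbb P(\|G-G'\|\ge2r)\le\zeta$. Hence $\mathbb P(G'\notin A^{4r})\le2\zeta$. Applying (12) to the complement of $A^{5r}$ gives $Q'(A^{5r})\ge1-4\zeta$.

In all cases, then, $Q(A)\le Q'(A^{5r})+4\zeta$. Summing over the clusters of $P$ and of its representative,

$$P(A)\le P'(A^{5r})+4\zeta+\varrho\quad\text{for all Borel }A. \tag{17}$$

*Half of the noise gives domination.* Let

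$$B=\{P_{t/2}>MP'_{t/2}\},\qquad g=H_{t/2}1_B,\qquad A=\{g\ge\zeta\}.$$

The Cauchy–Schwarz inequality gives $g(x)^2\le g(x')e^{2\|x-x'\|^2/t}$, so $g\ge\zeta^2e^{-50r^2/t}$ on $A^{5r}$. Since $\int g\,dP'=P'_{t/2}(B)\le1/M$, we get $P'(A^{5r})\le\zeta$. By (17),

$$P_{t/2}(B)\le\zeta+P(A)\le6\zeta+\varrho. \tag{18}$$

*The other half gives finite dimension.* Let $Q\le P$ be the part of $P$ carrying one of the two labels, and put $w=1_{B^c}Q_{t/2}/P'_{t/2}$. Then $0\le w\le M$ and $\|w\|^2_{P'_{t/2}}\le M$. Let $H^*$ be the adjoint of $H_{t/2}:L_2(P'_t)\to L_2(P'_{t/2})$. Convolving $wP'_{t/2}$ with the remaining noise gives $(H^*w)P'_t$, so by (18)

$$\|Q_t-(H^*w)P'_t\|_1\le6\zeta+\varrho .$$

Let $E$ be the subspace of Proposition 2.1 for $P'$ and $s=t$. It depends only on the type and has dimension at most $Ne^{\delta d/4}$. By duality, $H^*w$ is within $2^{(1-k)/2}\sqrt M\le\zeta$ of the ball of radius $\sqrt M$ in $E$. That ball has a $\zeta$-net with at most $(3\sqrt M/\zeta)^{\dim E}$ elements.

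Multiply these elements by $P'_t$ and collect them over all types. For large $d$ we obtain at most $\exp(Ne^{\delta d/2})$ functions, and each $Q_t$ is within $8\zeta+\varrho$ of one of them in $L_1$.

*Selection.* Form all pairs of these functions, one for each label. Replace each pair by a probability density that is nearest to it in $L_1$, up to $\zeta$. The resulting family $\mathcal Q$ has $\log|\mathcal Q|\le2me^{-\delta d/2}$, and some member is within $33\zeta+4\varrho$ of $q$. The minimum distance estimate [10, chapter 6] selects $\hat q\in\mathcal Q$ with

$$\mathbb E\|\hat q-q\|_1\le3\min_{q'\in\mathcal Q}\|q'-q\|_1+4\sqrt{\frac{\log(2|\mathcal Q|^2)}{2m}} .$$

As $\varrho\le P(\|x\|>\sqrt d)+e^{-\theta d}$, this is the stated bound. Finally, the excess risk of a plug-in classifier is at most $\|\hat q-q\|_1$. □

The exponent cannot be improved.

**Proposition 5.2** *Let $t,\varepsilon>0$ and $0<\Sigma<\frac12\log(1+1/t)$. Consider the distributions $P$ on the ball of radius $\sqrt d$ with $N_P(\varepsilon d)\le e^{\Sigma d}$, and let $m\le e^{\Sigma d}/5$. As $d\to\infty$:*

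1. *every estimator of $P_t$ has worst case expected $L_1$ error at least $\frac12-o(1)$;*
2. *every classifier learned from $m$ labeled points has worst case expected excess risk at least $\frac38-o(1)$, even if it is given $P$.*

**Proof:** Put $N=2\lfloor e^{\Sigma d}/2\rfloor$, so that $m\le N/4$ for large $d$. By the coding theorem for the Gaussian channel [9], there are points $x_1,\dots,x_N$ in the ball and disjoint sets $D_i$ with $\min_i\mathbb P(x_i+\sqrt tZ\in D_i)\to1$. Every $P$ on these points has $N_P(\varepsilon d)\le N$. We may let the learner see the noiseless sample.

For the first claim, group the points in pairs, pick one point of each pair at random, and let $P$ be uniform on those picked. Then $\sum_i|P_t(D_i)-P(\{x_i\})|=o(1)$. The sample misses at least $N/4$ pairs. For each of the two points of such a pair, $P(\{x_i\})$ is $0$ or $2/N$ with equal conditional probability, so any estimate errs by at least $1/N$ on average.

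For the second, let $P$ be uniform on all the points and label them by fair coins. The Bayes risk is $o(1)$. A test point comes from an unseen $x_i$ with probability at least $3/4$, and is then misclassified with probability $1/2$. □

Ben-David, Lu and Pál [3] asked whether knowledge of the marginal reduces the worst case number of labels. For these classes, with noisy inputs and unrestricted labels, it does not change the exponent.

## 6 Link with semi-supervised learning

A common model of a well connected cluster is a measure $Q$ with a *log-Sobolev constant* $\alpha$, meaning that $\mathrm{Ent}_Q(f^2)\le2\alpha\,\Omega_Q(f)$ for smooth $f$. Such a measure can be singular and far from convex. We now check that, after noise, it contributes almost nothing to the count. Bounding a trace by hypercontractivity is a known device [18].

**Proposition 6.1** *For all $\alpha,s,\delta>0$ there is $\varepsilon>0$ such that, in every dimension, a mixture $P$ of $K$ measures with log-Sobolev constant $\alpha$ has $N_{P_s}(\varepsilon d)\le Ke^{\delta d}$.*

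**Proof:** By (3), the count of a mixture is at most the sum of the counts of its components, so we may take $K=1$. The measure $Q=P_{s/2}$ has log-Sobolev constant $\alpha'=\alpha+s/2$. Let $H=H_{s/2}:L_2(P_s)\to L_2(Q)$. The operator $S=HH^*$ is the Markov kernel that adds noise of variance $s/2$ and then samples the posterior.

Write $R_2(\rho|Q)=\log\int(\rho/Q)^2dQ$. By [8, Theorem 3],

$$R_2(\rho S^\ell|Q)\le\vartheta^\ell R_2(\rho|Q),\qquad \vartheta=\big(1+s/(2\alpha')\big)^{-1}.$$

Let $\bar x$ be the mean of $Q$. Data processing and the convexity of $R_2$ in its second argument give

$$R_2\big(S(x,\cdot)\,|\,Q\big)\le\frac2s\int\|x-z\|^2dQ(z)\le\frac2s\big(\|x-\bar x\|^2+\alpha'd\big).$$

Put $a=2\vartheta^\ell/s$. The measure $Q$ is subgaussian with variance parameter $\alpha'$, so $\int e^{a\|x-\bar x\|^2}dQ\le e^{2a\alpha'd}$ when $a\alpha'\le1/4$. Therefore

$$\|S^{\ell+1}\|_{\rm HS}^2=\int\exp R_2\big(S^{\ell+1}(x,\cdot)\,|\,Q\big)\,dQ(x)\le e^{3a\alpha'd}.$$

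On the spectral subspace of $\Omega_{P_s}$ below $\lambda$, (5) and Jensen's inequality give $\|Hg\|^2_Q\ge2^{-s\lambda}\|g\|^2_{P_s}$. So $S$ has at least $N_{P_s}(\lambda)$ eigenvalues of size $2^{-s\lambda}$ or more, and

$$N_{P_s}(\varepsilon d)\le2^{2(\ell+1)s\varepsilon d}\,e^{3a\alpha'd}.$$

Choose $\ell$ large and then $\varepsilon$ small. □

An $L$-Lipschitz image of a Gaussian has log-Sobolev constant $L^2$. Proposition 6.1 is thus a converse to Theorem 4.1, up to noise and approximation.

**Corollary 6.2** *For all $\alpha,t,\delta>0$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, and let $P$ be a mixture of $K$ measures with log-Sobolev constant $\alpha$ and means in the ball of radius $\sqrt d$. For arbitrary labels, $Ke^{\delta d}$ noisy points suffice to estimate $q$ with expected $L_1$ error at most $e^{-cd}$.*

**Proof:** The measure $P_{t/2}$ has mass at most $e^{-d}$ outside a ball of radius $C(\alpha,t)\sqrt d$. After rescaling, apply Theorem 5.1 to it with the remaining noise $t/2$, and use Proposition 6.1, both with $\delta/2$ in place of $\delta$. □

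Unlabeled points become useful once the labels are restricted. Let $\mathcal F$ be any class of functions with values in $[-1,1]$, and let $M(a)$ be the size of its smallest $a$-cover in $L_1(P_t)$. When $P_t$ is known, the classical method minimizes the empirical risk over such a cover [4].

The same method works with an estimate $\hat p$ satisfying $\|\hat p-P_t\|_1\le a$. Distances between members of $\mathcal F$ in $L_1(\hat p)$ and in $L_1(P_t)$ differ by at most $a$. A smallest $2a$-cover for $\hat p$ therefore has at most $M(a)$ elements and is a $3a$-cover for $P_t$. By Hoeffding's inequality, minimizing the absolute loss over it with $n$ labels has expected excess risk over $\mathcal F$ at most

$$3a+2\sqrt{2\log(2M(a))/n}.$$

For example, take $P$ as in Corollary 6.2, and let $\mathcal F$ consist of the $1/\Delta$-Lipschitz functions, where $\Delta\ge4\sqrt{\alpha+t}/a$. On each noisy cluster, the Poincaré inequality places such a function within $a/4$ of its mean in $L_1$. Hence $M(a)\le\lceil4/a\rceil^K$. For fixed $a$ and large $d$, the cluster assumption can then be exploited with $O(K)$ labels and $Ke^{\delta d}$ unlabeled points, at a margin $\Delta$ that does not grow with the dimension.

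## 7 Conclusion

We have shown that the spectrum of the regularizer (1) bounds the cost of learning the noisy marginal. For data in a ball of radius $\sqrt d$, the number of eigenvalues below $\varepsilon d$ is a sufficient sample size up to a factor $e^{\delta d}$. Below the capacity of the noise, it gives the exact minimax exponent.

The result has limits. It is sharp on the exponential scale and in the minimax sense, and the count can overestimate the difficulty of a particular $P$, for instance one with many clusters of negligible total mass. The constants $L$ and $d_0$ grow very quickly as $\varepsilon$ and $\delta$ decrease, and the estimator searches an enormous net. We do not know the smallest factor that can replace $e^{\delta d}$, nor how far the threshold $\varepsilon d$ can be lowered.
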